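# Every Controllable Linear System Can Reach Leader-following Consensus over Jointly Connected Switching Networks of Zero Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear consensus laws are known to work over jointly connected switching networks when the instability of the agents stays below a bound set by the network. This paper shows that no such bound is needed if the switching has zero entropy. Consider any zero-entropy class of jointly connected directed networks with finitely many graphs and a common dwell time and window length. We prove that the usual memoryless law with one periodic gain, the same for all followers, achieves leader-following consensus of any controllable linear system at any prescribed rate. In particular, one gain serves all periodic, jointly connected, unweighted networks with a given size, dwell time, and bound on the period. If the agents are also observable, the same is achieved by a time-invariant output feedback law whose controllers exchange their states, and the dual distributed observer problem is solvable. The key fact is that the kernel projections of the network, whose product gives the known bound, multiply to zero once suitable couplings of both signs are inserted between them. Zero entropy cannot be relaxed to a positive level independent of the network size. We construct classes of arbitrarily small entropy over which identical linear diffusive laws, of any order and even time-varying, achieve uniform exponential consensus only for agents of arbitrarily small instability.

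## I. Introduction

In the leader-following consensus problem, a group of agents must track an autonomous leader while each agent sees only its neighbors. The standard solution feeds back the sum of the differences between an agent and its neighbors through a gain common to all agents. The same mechanism underlies distributed observers and, through them, cooperative output regulation [3]. On a fixed connected network it works for every stabilizable linear system [16].

The situation changes when links come and go, so that only the union of the graphs over a time window is connected. Single integrators over such jointly connected networks were treated in [10], and marginally stable systems in [16], [22], and [23]. The dynamic law of [20] covers all stabilizable and detectable systems without exponentially unstable modes. Unstable modes can be admitted if the switching is fast [21], or if they are weak and the agents are fully actuated [19].

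For general controllable agents, Wang, Zhu, and Feng [24] expressed an admissible degree of instability for leaderless consensus through products of projections. Chen, Liu, and Huang [4] recently did so for the leader-following problem and its dual. They showed that a constant gain suffices on undirected networks if

$$\lambda_{\max}(A)<-\frac{\ln\delta}{T_{\rm c}}. \tag{1}$$

Here $A$ is the system matrix and $T_{\rm c}$ is the window length. The number $\delta$ bounds the norm of the product, over a window, of the projections onto the kernels of the leader-follower matrices.

Known ways around a bound of this type strengthen the connectivity or leave the class of linear diffusive laws. Reference [13] obtains prescribed rates for a distributed observer when the graph is recurrently strongly connected, and notes that raising the gain does not suffice under joint connectivity. In [25], followers discard neighbors that have no current path from the leader, and each follower needs such a path for part of the time. The discrete-time observer of [15] attains any rate under joint strong connectivity, but its nodes exchange age counters and select the neighbor with the freshest estimate.

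The origin of (1) is clear. A large gain equalizes the states within each connected component and can do no more. It is therefore tempting to regard some bound on the instability as the price that linear laws pay for disconnection. This paper shows that the price is paid only when the switching is also unpredictable. We measure unpredictability by the entropy of the class of possible switching signals. For directed, jointly connected networks with a dwell time, we prove the following.

1. If the entropy is zero, or below a positive threshold that does not depend on the agents, a common periodic gain achieves consensus of any controllable system at any rate (Theorem 1).
2. Under the same condition, controllable and observable agents admit a time-invariant dynamic output feedback law, which needs no clock (Theorem 2).
3. For every $\epsilon>0$, some class of entropy less than $\epsilon$ forces $\lambda_{\max}(A)<\epsilon$ on every identical linear diffusive law that achieves uniform exponential consensus (Theorem 3).

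The main new step is Lemma 1. By allowing the coupling to be repulsive at times, it replaces the product in (1) with a product that is exactly zero.

Several ingredients have precedents. The use of time-varying memoryless gains to outperform constant ones goes back at least to Brockett's problem [2]. On a fixed graph, time-varying weights are known to give finite-time consensus [8]. Products of Weyl group conjugates of an idempotent are familiar from algebraic monoids [18]. Other debts are noted where they arise.

Section II formulates the problems and Section III states the results. Section IV proves Theorem 1. Section V treats the dual problem and deduces Theorem 2, and Section VI proves Theorem 3. An example and conclusions follow in Sections VII and VIII.

*Notation:* $\|\cdot\|$ is the Euclidean or induced norm, $\otimes$ is the Kronecker product, and $\mathrm{col}$ stacks vectors. $\lambda_{\max}(A)$ is the largest real part of an eigenvalue of $A$. In a matrix product, factors with larger index stand to the left. A *switching signal* is a map $\sigma:[0,\infty)\to\mathcal P=\{1,\dots,n_0\}$ that is constant on intervals $[t_j,t_{j+1})$, where $0=t_0<t_1<\cdots$ and $t_j\to\infty$. Its value need not change at $t_j$. It has *dwell time* $\tau$ if $t_{j+1}-t_j\ge\tau$ for all $j$.

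## II. Problem Formulation

Consider a leader and $N$ followers,

$$\dot x_0=Ax_0,\qquad \dot x_i=Ax_i+Bu_i,\quad i=1,\dots,N, \tag{2}$$

with $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$, and outputs $y_i=Cx_i$, $i=0,\dots,N$.

For $p\in\mathcal P$, let $\bar{\mathcal G}_p$ be a weighted directed graph on $\{0,\dots,N\}$, and let $H_p\in\mathbb R^{N\times N}$ be its leader-follower matrix (see Appendix A). We write $a_{ij}(t)$ for the weights of $\bar{\mathcal G}_{\sigma(t)}$. A set $\mathcal Q\subseteq\mathcal P$ is called *rooted* if every follower is reachable from node $0$ in $\bigcup_{p\in\mathcal Q}\bar{\mathcal G}_p$.

We first study the law of [4], with the gain allowed to depend on time:

$$u_i=K(t)\sum_{j=0}^N a_{ij}(t)(x_j-x_i). \tag{3}$$

The error $\bar x=\mathrm{col}(\bar x_1,\dots,\bar x_N)$, where $\bar x_i=x_i-x_0$, obeys

$$\dot{\bar x}=\big(I_N\otimes A-H_{\sigma(t)}\otimes BK(t)\big)\bar x. \tag{4}$$

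More generally, an *identical linear diffusive law* has the form

$$\dot\chi_i=F_1\chi_i+F_2\zeta_i,\qquad u_i=F_3\chi_i+F_4\zeta_i,\qquad \zeta_i=\sum_{j=0}^N a_{ij}(t)\begin{bmatrix}y_j-y_i\\ \chi_j-\chi_i\end{bmatrix}. \tag{5}$$

Here $\chi_0=0$, the controller state has any finite dimension, and $F_1,\dots,F_4$ are piecewise continuous functions of time. Law (3) is the case $C=I_n$ with no controller state. With $\xi_i=\mathrm{col}(\bar x_i,\chi_i)$, the closed loop reads

$$\dot\xi=\big(I_N\otimes F(t)-H_{\sigma(t)}\otimes G(t)\big)\xi,\qquad F=\begin{bmatrix}A&BF_3\\0&F_1\end{bmatrix},\quad G=\begin{bmatrix}BF_4\\F_2\end{bmatrix}\begin{bmatrix}C&0\\0&I\end{bmatrix}. \tag{6}$$

The designer knows a nonempty class $\Sigma$ of switching signals, but not which member will occur. We call a closed loop *uniformly exponentially stable over $\Sigma$ with rate $\alpha$* if, for some $c$, its transition matrix satisfies

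$$\|\Phi(t,t')\|\le c\,e^{-\alpha(t-t')},\qquad \forall\,\sigma\in\Sigma,\quad \forall\, t\ge t'\ge0. \tag{7}$$

**Problem 1.** Given $\Sigma$ and $\alpha>0$, find a bounded gain $K(t)$ such that (4) satisfies (7).

**Problem 2.** Given $\Sigma$ and $\alpha>0$, find constant matrices $F_1,\dots,F_4$ such that (6) satisfies (7).

We use the following assumptions, none of which restricts the spectrum of $A$ or the direction of the edges.

**Assumption 1.** $(A,B)$ is controllable.

**Assumption 2.** $(C,A)$ is observable.

**Assumption 3.** There are $\tau,T_{\rm c}>0$ such that each $\sigma\in\Sigma$ has dwell time $\tau$ and a subsequence $0=t_{j_0}<t_{j_1}<\cdots$ of switching instants with the following property. Each window $[t_{j_k},t_{j_{k+1}})$ has length at most $T_{\rm c}$, and the values of $\sigma$ on it form a rooted set.

Put $h=\tau/2$. The *word* of length $d$ of $\sigma$ at time $t$ is

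$$\sigma_d(t)=\big(\sigma(t),\sigma(t+h),\dots,\sigma(t+(d-1)h)\big).$$

Let $\mathcal W_d=\{\sigma_d(t):\sigma\in\Sigma,\ t\ge0\}$. Since $|\mathcal W_{d+d'}|\le|\mathcal W_d|\,|\mathcal W_{d'}|$, the limit

$$\mathrm{ent}(\Sigma)=\lim_{d\to\infty}\frac{\ln|\mathcal W_d|}{dh} \tag{8}$$

exists. We call it the *entropy* of $\Sigma$.

**Remark 1.** The quantity (8) is the usual topological entropy of the sampled signals, per unit time. It is zero when the number of possible patterns grows subexponentially with their length. It does not require $\Sigma$ to be finite or its members to be periodic.

## III. Statement of Main Results

The limit $P_p=\lim_{s\to+\infty}e^{-sH_p}$ exists and is a projection onto $\ker H_p$ (see Appendix A). For undirected networks it is the projection used in (1). We write $e^{-sH_p}=P_p$ for $s=+\infty$. All of our positive results rest on the following fact.

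**Lemma 1.** For every rooted set $\mathcal Q$, there are $\ell\ge1$, indices $p_1,\dots,p_\ell\in\mathcal Q$, and $s_1,\dots,s_\ell\in\mathbb R\cup\{+\infty\}$ such that

$$\prod_{r=1}^{\ell}e^{-s_rH_{p_r}}=0. \tag{9}$$

**Theorem 1.** Let Assumptions 1 and 3 hold, and let $\alpha>0$.

(i) If $\Sigma$ consists of a single signal, Problem 1 is solvable by a smooth gain.

(ii) There is $\gamma_*>0$, depending only on the graphs, $\tau$, and $T_{\rm c}$, such that Problem 1 is solvable by a smooth periodic gain whenever $\mathrm{ent}(\Sigma)<\gamma_*$. The period does not depend on $A$, $B$, or $\alpha$. Moreover, (7) holds with one constant $c$ for all shifted gains $K(\cdot+\vartheta)$.

**Theorem 2.** Under Assumptions 1 to 3, if $\mathrm{ent}(\Sigma)<\gamma_*$, then Problem 2 is solvable for every $\alpha>0$.

The next result shows that $\gamma_*$ cannot be chosen independently of $N$.

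**Theorem 3.** Let $\tau>0$ and let $\mu$ be an even positive integer. There is a class $\Sigma$ of networks with $N=4\mu+3$ followers, unit weights, and undirected follower subgraphs that satisfies Assumption 3 with $T_{\rm c}=2\tau$, has $\mathrm{ent}(\Sigma)\le\ln(4\mu+2)/(\mu\tau)$, and has the following property. For any $A,B,C$, if some law (5) makes (6) satisfy (7), then

$$\lambda_{\max}(A)+\alpha\le\frac{\ln(2\mu+1)}{\mu\tau}. \tag{10}$$

We also record two consequences for common network models.

**Corollary 1.** Fix $N$, $T_{\rm p}\ge\tau>0$, and $\alpha>0$. Let $\Sigma$ consist of all periodically switching directed networks on $\{0,\dots,N\}$ that have unit weights, dwell time $\tau$, period at most $T_{\rm p}$, and a rooted set of graphs. Under Assumption 1, a single periodic gain solves Problem 1 for $\Sigma$. Under Assumptions 1 and 2, a single time-invariant law solves Problem 2 for $\Sigma$.

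**Corollary 2.** Let $\sigma$ be a stationary ergodic random switching signal such that $\{p:\Pr(\sigma(0)=p)>0\}$ is rooted. Under Assumption 1, for each $\alpha>0$ there is a deterministic periodic gain such that, almost surely, every solution of (4) satisfies $\limsup_{t\to\infty}t^{-1}\ln\|\bar x(t)\|\le-\alpha$.

**Remark 2.** The design in Corollary 1 does not use which graphs occur, their order, the period, or the switching instants. Corollary 2 needs neither a dwell time nor bounded windows, so it covers stationary irreducible Markov switching.

**Remark 3.** Compared with [4], the removal of (1) has a cost. In Theorem 1 the followers share a clock, and in part (i) the gain uses a bounded preview of the signal. In Theorem 2 no clock is needed, but neighbors exchange controller states. The results are existence theorems, and the gain, its period, and the controller order may be very large.

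## IV. Proof of Theorem 1

### A. A Vanishing Product

The proof of Lemma 1 uses the graph facts (G1) to (G3) of Appendix A and the Lie algebra facts (L1) to (L3) of Appendix B. We write $\mathrm{ad}\,X=[X,\cdot\,]$. A product of the form on the left of (9) is called *admissible*.

*Proof of Lemma 1:* We treat irreducible families first.

**Step 1.** Let $H_p$, $p\in\mathcal Q$, be linear maps of a real space $V\neq\{0\}$ of finite dimension with no common invariant subspace other than $\{0\}$ and $V$. Suppose that all the limits $P_p$ exist and that one of the maps, denoted by $H$, has positive trace. Let $P=\lim_{s\to+\infty}e^{-sH}$. We show that some admissible product vanishes.

Let $V_\lambda$ be the generalized eigenspaces of $H$ in the complexification of $V$. Let $Y$ act on $V_\lambda$ as the scalar $\mathrm{Re}\,\lambda$. Then $Y$ is real and diagonalizable. Since $P$ exists, every eigenvalue of $H$ either has positive real part or is zero and semisimple. Hence $Y$ has nonnegative eigenvalues, and

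$$P=\lim_{s\to+\infty}e^{-sY},\qquad \mathrm{tr}\,Y=\mathrm{tr}\,H>0.$$

On the space of linear maps from $V_{\lambda'}$ to $V_\lambda$, the operator $\mathrm{ad}\,H-(\lambda-\lambda')$ is nilpotent, and $\mathrm{ad}\,Y$ is the scalar $\mathrm{Re}(\lambda-\lambda')$. Thus $\mathrm{ad}\,Y$ acts on each generalized eigenspace of $\mathrm{ad}\,H$ as the real part of the eigenvalue. By Hermite interpolation,

$$\mathrm{ad}\,Y=f(\mathrm{ad}\,H)$$

for a real polynomial $f$ with $f(0)=0$.

Let $\mathfrak g$ be the Lie algebra generated by the $H_p$, and write $\mathfrak g=\mathfrak z\oplus\mathfrak s$ as in (L1). By the last identity, $\mathrm{ad}\,Y$ annihilates $\mathfrak z$ and restricts to a derivation of $\mathfrak s$. So there is $X\in\mathfrak s$ with $\mathrm{ad}\,X=\mathrm{ad}\,Y$ on $\mathfrak s$. It follows that $Z=Y-X$ commutes with all of $\mathfrak g$, and that $\mathrm{ad}\,X$ is diagonalizable over $\mathbb R$ on $\mathfrak s$.

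Take $\mathfrak a\ni X$ and the finite group $\Gamma$ from (L2). By (L2) and (L3), for each $\omega\in\Gamma$ there is a finite product $g_\omega$ of maps $e^{sH_p}$, $s\in\mathbb R$, with $g_\omega Xg_\omega^{-1}=\omega X$. Since $g_\omega$ commutes with $Z$,

$$Y_\omega:=g_\omega Yg_\omega^{-1}=Z+\omega X .$$

These maps commute with each other because $\mathfrak a$ is abelian. The vector $\sum_\omega\omega X$ is fixed by $\Gamma$ and is therefore zero. Hence

$$\sum_{\omega\in\Gamma}Y_\omega=|\Gamma|\,Z.$$

Taking traces shows that $Z\ne0$. As $\ker Z$ is a common invariant subspace, $Z$ is invertible. The $Y_\omega$ are simultaneously diagonalizable with nonnegative eigenvalues, so all eigenvalues of $Z$ are positive. Consequently,

$$\prod_{\omega\in\Gamma}g_\omega Pg_\omega^{-1}=\lim_{s\to+\infty}\prod_{\omega\in\Gamma}e^{-sY_\omega}=\lim_{s\to+\infty}e^{-s|\Gamma|Z}=0,$$

and the left side is admissible.

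**Step 2.** Now let $H_p$, $p\in\mathcal Q$, be the given matrices. Choose a maximal chain $\{0\}=V_0\subset V_1\subset\dots\subset V_J=\mathbb R^N$ of common invariant subspaces. The maps induced on $V_j/V_{j-1}$ form an irreducible family, and their limits exist by (G2). By (G3), the eigenvalues of their sum have positive real parts, so one of them has positive trace.

Step 1 gives an admissible product $Z_j$ with $Z_jV_j\subseteq V_{j-1}$. Then $Z_1Z_2\cdots Z_J=0$. $\square$

### B. Scheduling the Product

To realize (9), each coupling must be applied while the right graph is present. Padding with factors for which $s_r=0$, we may use one length $\ell$ for all rooted sets. Define

$$d_0=\left\lceil\frac{(2^{n_0}\ell+1)T_{\rm c}}{h}\right\rceil,\qquad T_0=d_0h,\qquad \gamma_*=\frac1{T_0\,n_0^{d_0}}. \tag{11}$$

An interval of length $T_0$ is called a *block*. It consists of $d_0$ *slots* of length $h$.

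**Lemma 2.** Under Assumption 3, each word $w=(w_0,\dots,w_{d_0-1})\in\mathcal W_{d_0}$ can be assigned numbers $s_k(w)\in\mathbb R\cup\{+\infty\}$ such that:

(a) $\prod_{k=0}^{d_0-1}e^{-s_k(w)H_{w_k}}=0$;

(b) if $\sigma\in\Sigma$, $\sigma_{d_0}(t)=w$, and $s_k(w)\ne0$, then $\sigma=w_k$ on $[t+kh,t+(k+1)h]$.

*Proof:* Choose one pair $(\sigma,t)$ with $\sigma_{d_0}(t)=w$. The interval $[t,t+T_0)$ contains $2^{n_0}\ell$ complete windows. On at least $\ell$ of them, the set of values of $\sigma$ is the same rooted set $\mathcal Q$. Take the product (9) for $\mathcal Q$.

The $r$th of these windows contains an interval $[t_j,t_{j+1})$ on which $\sigma=p_r$. Its length is at least $2h$, so it contains two consecutive sampling times. This gives $k_1<\dots<k_\ell$ with $w_{k_r}=w_{k_r+1}=p_r$. Set $s_{k_r}(w)=s_r$, and $s_k(w)=0$ for all other $k$. Then (a) holds.

Any signal in $\Sigma$ with word $w$ equals $p_r$ at both ends of slot $k_r$. An excursion to another value would last at least $\tau>h$, which proves (b). $\square$

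The designer does not know the word of the coming block and has to guess it. When the entropy is small, a fixed list of guesses is always right at least once. This is a finite counterpart of the disjointness of zero-entropy and independent processes [6].

**Lemma 3.** If $\mathrm{ent}(\Sigma)<\gamma_*$, there are $D\ge1$ and $w^1,\dots,w^D\in\mathcal W_{d_0}$ such that, for every $\sigma\in\Sigma$ and $t\ge0$,

$$\sigma_{d_0}\big(t+(b-1)T_0\big)=w^b\quad\text{for some } b\in\{1,\dots,D\}.$$

*Proof:* By (8) and (11), we can choose $D$ with $|\mathcal W_{Dd_0}|<\exp(D/n_0^{d_0})$. Draw $w^1,\dots,w^D$ independently and uniformly from $\mathcal W_{d_0}$. A fixed word of $\mathcal W_{Dd_0}$ differs from the guess in all $D$ blocks with probability

$$\big(1-1/|\mathcal W_{d_0}|\big)^D\le\exp(-D/n_0^{d_0}).$$

By the union bound, with positive probability this happens for no word of $\mathcal W_{Dd_0}$. $\square$

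### C. Design of the Feedback Gain

Under Assumption 1, the columns of $e^{-A\theta}B$ span $\mathbb R^n$ as $\theta$ ranges over any open interval. We can therefore choose successively $h/3<\theta_1<\dots<\theta_n<2h/3$ and $v_j\in\mathbb R^m$ such that the vectors $b_j=e^{-A\theta_j}Bv_j$ form a basis. Let $c_j$ be the rows of $[b_1\ \cdots\ b_n]^{-1}$, and put $E_j=b_jc_j$. Then $\sum_jE_j=I_n$.

Let $\varphi_\epsilon\ge0$ be a smooth function with support in $[0,\epsilon]$ and integral $1$, where $\theta_n+\epsilon<2h/3$. For $s\in\mathbb R$, define the slot gain

$$K_{s,\epsilon}(t)=s\sum_{j=1}^n\varphi_\epsilon(t-\theta_j)\,v_jc_je^{-At},\qquad 0\le t\le h, \tag{12}$$

with time measured from the start of the slot.

**Lemma 4.** Let $\sigma$ be any switching signal. Let $\Psi_j$ be the transition matrix over the slot of $\dot\psi=-s\,\varphi_\epsilon(t-\theta_j)H_{\sigma(t)}\psi$. For fixed $s$, the transition matrix of (4) over the slot under (12) equals $\Xi+O(\epsilon)$, uniformly in $\sigma$, where

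$$\Xi=\sum_{j=1}^n\Psi_j\otimes e^{Ah}E_j. \tag{13}$$

If $\sigma=p$ on the middle third of the slot, or if $s=0$, then $\Xi=e^{-sH_p}\otimes e^{Ah}$.

*Proof:* The variable $z=(I_N\otimes e^{-At})\bar x$ obeys

$$\dot z=-s\sum_{j=1}^n\varphi_\epsilon(t-\theta_j)\big(H_{\sigma(t)}\otimes e^{-At}Bv_jc_j\big)z .$$

On the support of the $j$th pulse, $e^{-At}Bv_jc_j=E_j+O(\epsilon)$. Replacing this matrix by $E_j$ changes the coefficient of the equation by $O(\epsilon)$ in $L^1$. Both coefficients have $L^1$ norms bounded independently of $\epsilon$ and $\sigma$. By Gronwall's inequality, the transition matrix changes by $O(\epsilon)$.

In the modified equation, the component $(I_N\otimes c_j)z$ satisfies the equation that defines $\Psi_j$. Its transition matrix is thus $\sum_j\Psi_j\otimes E_j$, which gives (13). In the last two cases of the lemma, $\Psi_j=e^{-sH_p}$ for every $j$. $\square$

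The next lemma says that a correct guess yields an arbitrarily strong contraction, while the cost of a wrong guess stays bounded.

**Lemma 5.** Under Assumptions 1 and 3, there is $\bar c\ge1$ with the following property. For every $\rho\in(0,1)$ and $w\in\mathcal W_{d_0}$, there is a smooth gain $K_w$ on $[0,T_0]$, vanishing near the endpoints, such that the transition matrix of (4) over a block on which $K_w$ is applied has norm

- at most $\bar c$ for every switching signal;
- at most $\rho$ if $\sigma\in\Sigma$ and the word of $\sigma$ on the block is $w$.

*Proof:* Let $\bar s\ge0$ be such that $s_k(w)\ge-\bar s$ for all $k$ and $w$. For $\kappa>0$, apply (12) in slot $k$ with $s=\min\{s_k(w),\kappa\}$.

If $s\ge0$, then $\|\Psi_j\|\le\sqrt N$ by (G1). If $s<0$, then $\|\Psi_j\|\le\exp(\bar s\max_p\|H_p\|)$. So every matrix (13) has norm at most a constant $\hat c$ that is independent of $\kappa$, $\epsilon$, and $\sigma$. Set $\bar c=\hat c^{\,d_0}+1$.

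If the word is $w$, Lemmas 2(b) and 4 show that the product of the matrices (13) over the block is

$$\Big(\prod_{k=0}^{d_0-1}e^{-\min\{s_k(w),\kappa\}H_{w_k}}\Big)\otimes e^{AT_0}.$$

By Lemma 2(a), this tends to zero as $\kappa\to\infty$. Fix $\kappa$ so that its norm is at most $\rho/2$. Then, by Lemma 4, fix $\epsilon$ so that for every switching signal the true transition matrix is within $\rho/2$ of the product of the matrices (13). Both bounds follow. $\square$

### D. Proofs of Theorem 1 and the Corollaries

*Proof of Theorem 1:* For (i), take $\rho=e^{-\alpha T_0}$ in Lemma 5. On each block $[bT_0,(b+1)T_0]$, apply $K_w$ with $w=\sigma_{d_0}(bT_0)$. Every block then contracts by the factor $e^{-\alpha T_0}$.

For (ii), put $T=DT_0$ and $\rho=\bar c^{-D}e^{-\alpha T}$. Apply $K_{w^1},\dots,K_{w^D}$ in succession, with the words of Lemma 3, and repeat with period $T$. Whatever the time $t\ge0$ at which a period starts, one of its blocks has the guessed word. The transition matrix over the period therefore has norm at most $\bar c^{\,D-1}\rho\le e^{-\alpha T}$.

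In both cases the gain is built from finitely many smooth pieces and is bounded. Any interval $[t',t]$ consists of whole blocks in case (i), or whole periods in case (ii), and at most two remainders of bounded length. This gives (7), with a constant that in case (ii) does not depend on the shift. $\square$

**Remark 4.** The proof uses the value of $\sigma$ only on the middle thirds of the slots in Lemma 2(b). The same gain therefore works if every switching instant of a signal in $\Sigma$ is moved by up to $\tau/6$.

*Proof of Corollary 1:* There are finitely many graphs with unit weights, and Assumption 3 holds with $T_{\rm c}=2T_{\rm p}$. By Theorems 1 and 2, it suffices to show that $\mathrm{ent}(\Sigma)=0$.

A nonconstant shifted signal $\sigma(t+\cdot)$ is specified by its period $T'\in[\tau,T_{\rm p}]$, its $r\le T_{\rm p}/\tau$ jump times $a_1,\dots,a_r\in(0,T']$, and a list of values. There are finitely many choices for $r$ and the list. Given these, $\sigma_d(t)$ is determined by the signs of

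$$a_j+lT'-kh,\qquad 1\le j\le r,\quad 0\le k,l\le d.$$

These $O(d^2)$ affine functions of $r+1$ variables have $O(d^{2r+2})$ sign patterns. Hence $|\mathcal W_d|$ grows at most polynomially. $\square$

*Proof of Corollary 2:* Take the product (9) for the given rooted set. By the ergodic theorem, almost every path takes each of its values on intervals that occur arbitrarily late. By countability, there are a rational $h>0$ and integers $0\le k_1<\dots<k_\ell$ such that the event

$$\Omega=\{\sigma=p_r\text{ on }[k_rh,(k_r+1)h]\text{ for } r=1,\dots,\ell\}$$

has positive probability.

The time-$T$ map of an ergodic flow on a standard probability space is ergodic for all but countably many $T$ [17]. Fix such a $T>(k_\ell+1)h$. Apply (12) with $s=\min\{s_r,\kappa\}$ in slot $k_r$, use zero gain elsewhere, and repeat with period $T$.

As in Lemma 5, there is $\bar c\ge1$ such that, for any $\rho\in(0,1)$ and suitable $\kappa$ and $\epsilon$, the transition matrix over the first period has norm at most $\bar c$ always and at most $\rho$ on $\Omega$. By Birkhoff's theorem, the exponential growth rate is almost surely at most $(\Pr(\Omega)\ln\rho+\ln\bar c)/T$. This is less than $-\alpha$ for small $\rho$. $\square$

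## V. Dual Problem

### A. Output-based Distributed Observers

Suppose now that each follower is to estimate $x_0$, and that only the current children of the leader receive $y_0$. We consider two observers. The first is that of [4] with a time-varying gain:

$$\dot\eta_i=A\eta_i+L(t)C\sum_{j=0}^Na_{ij}(t)(\eta_j-\eta_i),\qquad \eta_0=x_0. \tag{14}$$

The second has constant coefficients. Each follower holds $q$ estimates arranged in a ring:

$$\dot\eta_{i,r}=A\eta_{i,r}+\nu(\eta_{i,r-1}-\eta_{i,r})+L_rC\sum_{j=0}^Na_{ij}(t)(\eta_{j,r}-\eta_{i,r}). \tag{15}$$

Here $r$ is taken modulo $q$, and $\eta_{0,r}=x_0$.

The ring runs all phases of a periodic gain at once. It is a discretization of the evolution semigroup of a periodic system [5], and is akin to the cyclic representation used in discrete time [1]. We need the discretization to preserve stability uniformly over $\Sigma$.

**Theorem 4.** Let Assumptions 2 and 3 hold, let $\mathrm{ent}(\Sigma)<\gamma_*$, and let $\alpha>0$.

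(i) There is a smooth periodic $L$ such that the error system of (14) satisfies (7), with one constant for all shifted gains $L(\cdot+\vartheta)$.

(ii) There are $q$, $\nu$, and constant matrices $L_1,\dots,L_q$ such that the error system of (15) satisfies (7).

*Proof:* (i) The error system is (4) with $L(t)C$ in place of $BK(t)$. By observability, choose $\theta_j$ in $(h/3,2h/3)$ and vectors $v_j$ such that the rows $c_j=v_j^TCe^{A\theta_j}$ are independent. Let $b_j$ be the dual basis, put $E_j=b_jc_j$, and replace (12) by

$$L_{s,\epsilon}(t)=s\sum_{j=1}^n\varphi_\epsilon(t-\theta_j)\,e^{At}b_jv_j^T .$$

In the variable $z$ of Lemma 4, the $j$th pulse now carries the matrix $b_jv_j^TCe^{At}=E_j+O(\epsilon)$. So Lemma 4 holds with the same formula (13). The rest of the proof of Theorem 1 uses the agents only through that lemma.

(ii) Take $L$ from (i) with rate $\alpha+1$ and period $T$. Set $\nu=q/T$ and $L_r=L(r/\nu)$, and define

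$$M(t,\theta)=I_N\otimes(A+\alpha I_n)-H_{\sigma(t)}\otimes L(\theta)C .$$

The scaled errors $z_r=e^{\alpha t}\,\mathrm{col}(\eta_{1,r}-x_0,\dots,\eta_{N,r}-x_0)$ obey

$$\dot z_r=M(t,r/\nu)z_r+\nu(z_{r-1}-z_r).$$

Let $\Phi_\vartheta$ be the transition matrix of $M(t,t+\vartheta)$. By (i), there is $R>0$ with $\|\Phi_\vartheta(t+R,t)\|^2\le1/2$ for all $\sigma\in\Sigma$, $t\ge0$, and $\vartheta$. Define

$$W(t,\vartheta)=\int_t^{t+R}\Phi_\vartheta(t',t)^T\,\Phi_\vartheta(t',t)\,dt',$$

which has period $T$ in $\vartheta$.

The matrix $M$ and its first two derivatives in $\theta$ are uniformly bounded. By the variational equations, so are $\Phi_\vartheta$, its inverse, and its first two derivatives in $\vartheta$ on intervals of length $R$. Hence there is $\beta\ge1$, independent of $\sigma$, $t$, $\vartheta$, and $q$, such that

$$\beta^{-1}I\le W\le\beta I,\qquad \|\partial_\vartheta^2W\|\le\beta .$$

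When $t$ is not a switching instant, $W$ is continuously differentiable and, with $M=M(t,t+\vartheta)$,

$$\partial_tW+M^TW+WM=-I+\Phi_\vartheta(t+R,t)^T\Phi_\vartheta(t+R,t)\le-\tfrac12I. \tag{16}$$

Put $W_r(t)=W(t,r/\nu-t)$, so that $W_{r+q}=W_r$, and let $\mathcal V=\sum_rz_r^TW_rz_r$. Since $W_r$ is positive definite,

$$2z_r^TW_r(z_{r-1}-z_r)\le z_{r-1}^TW_rz_{r-1}-z_r^TW_rz_r .$$

Using (16) and shifting the index around the ring, we obtain

$$\dot{\mathcal V}\le\sum_rz_r^T\Big(-\tfrac12I+\nu(W_{r+1}-W_r)-\partial_\vartheta W(t,r/\nu-t)\Big)z_r\le\Big(-\frac12+\frac{\beta}{2\nu}\Big)\sum_r\|z_r\|^2 .$$

The last step is Taylor's formula. For $q\ge\beta T$, the continuous function $\mathcal V$ is thus nonincreasing. Therefore $z=\mathrm{col}(z_1,\dots,z_q)$ satisfies $\|z(t)\|\le\beta\|z(t')\|$ for $t\ge t'$, which is (7). $\square$

### B. Solvability of Problem 2

We pass from the observer to a controller by a change of variables of the kind used in [20].

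*Proof of Theorem 2:* Take $q$, $\nu$, and $L_r$ from Theorem 4(ii), and choose $K_0$ with $\lambda_{\max}(A-BK_0)<-\alpha$. Set $u_i=-K_0\chi_{i,1}$, $\chi_{0,r}=0$, and

$$\dot\chi_{i,r}=A\chi_{i,r}+Bu_i+\nu(\chi_{i,r-1}-\chi_{i,r})+L_r\sum_{j=0}^Na_{ij}(t)\big[C(\chi_{j,r}-\chi_{i,r})-(y_j-y_i)\big].$$

This law has the form (5) with constant coefficients.

The variables $\eta_{i,r}=x_i-\chi_{i,r}$ satisfy (15), so $\eta_{i,r}-x_0$ decays uniformly at rate $\alpha$. Moreover,

$$\dot{\bar x}_i=(A-BK_0)\bar x_i+BK_0(\eta_{i,1}-x_0),\qquad \chi_{i,r}=\bar x_i-(\eta_{i,r}-x_0).$$

Hence (6) satisfies (7). $\square$

## VI. Proof of Theorem 3

The network is a long path whose followers are occasionally relabeled. Reordering a path is a known adversarial device in load balancing [7]. Here we take a signed sum over the relabelings, which cancels the action of the controller exactly.

### A. Construction of the Class

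Split the path $0,1,\dots,N$ into two base graphs. The first has the edge from $0$ to $1$ and the undirected edges $\{2,3\},\{4,5\},\dots$. The second has the undirected edges $\{1,2\},\{3,4\},\dots$. An *epoch* consists of $\mu$ intervals of length $\tau$, on which the two graphs alternate.

Let $a=\mu+2$ and $b=3\mu+3$, and let $\mathbf e_i$ be the unit vectors of $\mathbb R^N$. Let $S$ be the cyclic shift $S\mathbf e_i=\mathbf e_{i+1}$, and let $J$ be the permutation matrix that exchanges $a$ and $b$. Define

$$\mathcal R=\{S^j,\ S^jJ:\ |j|\le\mu\},\qquad |\mathcal R|=4\mu+2.$$

In epoch $k$, each base matrix $H$ is replaced by $U_k^THU_k$, where $U_1=I$ and $U_{k+1}=R_kU_k$. The class $\Sigma$ consists of the signals obtained from all sequences $R_1,R_2,\ldots\in\mathcal R$. Since $\mu$ is even, Assumption 3 holds with $T_{\rm c}=2\tau$.

All switching instants are multiples of $h$. A word $\sigma_d(t)$ is therefore determined by the labeling at time $t$, the slot of the epoch in which $t$ lies, and at most $dh/(\mu\tau)+1$ elements of $\mathcal R$. Thus

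$$|\mathcal W_d|\le N!\cdot2\mu\cdot(4\mu+2)^{dh/(\mu\tau)+1},$$

which gives the stated bound on the entropy.

### B. The Bound on the Instability

Put $v=\mathbf e_a-\mathbf e_b$ and $z=\sum_{|j|\le\mu}S^jv$. The vector $z$ equals $1$ within distance $\mu$ of $a$, and $-1$ within distance $\mu$ of $b$. Assign the signs $\varsigma(S^j)=1$ and $\varsigma(S^jJ)=-1$. Since $I-J=vv^T$,

$$\sum_{R\in\mathcal R}\varsigma(R)\,R=zv^T. \tag{17}$$

Fix any law (5). Let $\Phi_k$ be the transition matrix of (6) over epoch $k$ in the coordinates $(U_k\otimes I)\xi$. It does not depend on the relabelings. Let $\Theta_k$ be the transition matrix of $F(t)$ over the same epoch. We claim that

$$(v^T\otimes I)\,\Phi_k\,(z\otimes I)=2\Theta_k. \tag{18}$$

To see this, start the epoch from $z\otimes\phi_0$, and let $\phi$ solve $\dot\phi=F(t)\phi$ with initial value $\phi_0$. We show by induction that, after $j\le\mu$ intervals, all nodes within distance $\mu-j$ of $a$ have state $\phi$. This holds for $j=0$.

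Suppose it holds for some $j<\mu$, and take a node within distance $\mu-j-1$ of $a$. During the next interval this node and its partner form an isolated pair, and neither is node $1$. The partner is within distance $\mu-j$ of $a$, so both start with state $\phi$. By uniqueness of solutions, their coupling terms remain zero and both follow $\phi$.

Thus node $a$ ends the epoch at $\Theta_k\phi_0$. In the same way, node $b$ ends at $-\Theta_k\phi_0$. This proves (18).

Combining (17) and (18) gives

$$\sum_{R_1,\dots,R_{k-1}\in\mathcal R}\Big(\prod_{j=1}^{k-1}\varsigma(R_j)\Big)(v^T\otimes I)\,\Phi_k(R_{k-1}\otimes I)\cdots(R_1\otimes I)\Phi_1\,(z\otimes I)=2^k\,\Theta_k\cdots\Theta_1 .$$

Up to a permutation, each product $\Phi_k(R_{k-1}\otimes I)\cdots\Phi_1$ is the transition matrix over $[0,k\mu\tau]$ for a signal in $\Sigma$. By the triangular form of $F$, the matrix $\Theta_k\cdots\Theta_1$ contains the block $e^{Ak\mu\tau}$. Hence (7) implies

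$$2^ke^{\lambda_{\max}(A)k\mu\tau}\le(4\mu+2)^{k-1}\,\|v\|\,\|z\|\,c\,e^{-\alpha k\mu\tau}.$$

Taking $k$th roots and letting $k\to\infty$ yields (10). $\square$

**Remark 5.** For fixed $\tau$, both the entropy bound and the right side of (10) tend to zero as $\mu\to\infty$. So zero is the only entropy level that guarantees solvability for all controllable systems and all network sizes. Theorem 3 does not say that every class of positive entropy limits the instability.

## VII. An Example

Consider two scalar followers with $A=a>0$ and $B=1$. Let the matrices

$$H_1=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad H_2=\begin{bmatrix}1&-1\\-1&1\end{bmatrix}$$

alternate on intervals of unit length, starting with $H_1$. Follower 2 has no path from the leader at any instant. Here $T_{\rm c}=2$ and $\delta=\|P_2P_1\|=1/\sqrt2$, so (1) reads $a<(\ln2)/4$.

No nonnegative gain $K(t)$ works if $a\ge(\ln2)/2$. Indeed, let $z=e^{-at}\bar x$ start at $\mathrm{col}(1,1)$. The inequalities $0\le z_1\le z_2$ are preserved. The sum $z_1+z_2$ is constant under $H_2$ and loses at most half of its value during an interval of $H_1$. Hence $\bar x$ does not tend to zero. A constant negative gain also fails, since $\|z\|$ is then nondecreasing.

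On the other hand, (9) holds in the form

$$P_2\,e^{(\ln2)H_1}\,e^{\frac12(\ln3)H_2}\,P_1=\frac12\begin{bmatrix}1&1\\1&1\end{bmatrix}\begin{bmatrix}2&0\\0&1\end{bmatrix}\begin{bmatrix}2&-1\\-1&2\end{bmatrix}\begin{bmatrix}0&0\\0&1\end{bmatrix}=0 .$$

The two repulsive steps place the followers symmetrically about the leader, and the final averaging brings both onto it.

Accordingly, let $K(t)$ take the values $\kappa,\ -\tfrac12\ln3,\ -\ln2,\ \kappa$ on four successive intervals, and repeat with period $4$. With $\epsilon=e^{-\kappa}$, the transition matrix over a period is

$$\frac{e^{4a}}2\begin{bmatrix}3\epsilon+5\epsilon^3&-4\epsilon^2\\3\epsilon-5\epsilon^3&4\epsilon^2\end{bmatrix}.$$

For $\epsilon\le1/5$, its absolute row sums are at most $2e^{4a}\epsilon$. The choice $\kappa=4a+2$ therefore achieves exponential consensus for every $a>0$.

## VIII. Conclusions

Over jointly connected directed networks with a dwell time and zero entropy, linear laws need no bound on the instability of the agents. A common periodic gain achieves leader-following consensus at any rate for every controllable system. A time-invariant dynamic law does so from relative outputs and exchanged controller states when the system is also observable. Classes of arbitrarily small positive entropy, by contrast, can impose a bound on all identical linear diffusive laws.

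Three questions remain open. The first is the true size of the entropy threshold, and of the required period and controller order, as functions of $N$. The second is whether a known order of the graphs suffices when the switching instants are arbitrary. The third is whether a time-invariant law can dispense with the exchange of controller states.

## Appendix A: Facts on Graphs

The graph $\bar{\mathcal G}_p$ has weights $a^p_{ij}\ge0$, with $a^p_{ii}=0$, and $a^p_{ij}>0$ exactly when there is an edge from $j$ to $i$. Its leader-follower matrix has the entries $(H_p)_{ii}=\sum_{j=0}^Na^p_{ij}$ and $(H_p)_{ij}=-a^p_{ij}$ for $i\ne j$, where $1\le i,j\le N$.

**(G1)** For any switching signal and any continuous scalar $k(t)\ge0$, the transition matrices of $\dot\psi=-k(t)H_{\sigma(t)}\psi$ forward in time have norm at most $\sqrt N$. Indeed, $-H_p$ has nonnegative off-diagonal entries and nonpositive row sums. The transition matrices are therefore nonnegative with row sums at most $1$.

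**(G2)** The limit $P_p=\lim_{s\to+\infty}e^{-sH_p}$ exists. By Gershgorin's theorem, the nonzero eigenvalues of $H_p$ have positive real parts, and by (G1) a zero eigenvalue is semisimple.

**(G3)** If $\mathcal Q$ is rooted, all eigenvalues of $\sum_{p\in\mathcal Q}H_p$ have positive real parts. By Gershgorin's theorem, it suffices to exclude a nonzero kernel vector. Extend such a vector by the value $0$ at node $0$. An entry of largest modulus is then shared by all in-neighbors of its node in the union graph. Following a path back to node $0$ gives a contradiction.

## Appendix B: Facts on Lie Algebras

All vector spaces and Lie algebras below are real and finite-dimensional. The zero algebra counts as semisimple.

**(L1)** If a Lie algebra $\mathfrak g$ of linear maps acts irreducibly, then $\mathfrak g=\mathfrak z\oplus\mathfrak s$, where $\mathfrak z$ is the center and $\mathfrak s=[\mathfrak g,\mathfrak g]$ is a semisimple ideal. Every derivation of a semisimple Lie algebra is inner. See [9, Chapters II and III].

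**(L2)** Let $\mathfrak s$ be semisimple, and let $X\in\mathfrak s$ be such that $\mathrm{ad}\,X$ is diagonalizable over $\mathbb R$. Then $X$ belongs to an abelian subalgebra $\mathfrak a$ on which a finite group $\Gamma$ acts linearly with no nonzero fixed vector. Each element of $\Gamma$ is the restriction to $\mathfrak a$ of a finite product of automorphisms $e^{\mathrm{ad}\,X'}$, $X'\in\mathfrak s$.

Here $\mathfrak a$ is the abelian part of an Iwasawa decomposition, which can be chosen to contain $X$ by [14, Proposition 2.4]. The group $\Gamma$ is the restricted Weyl group [12, Section VI.5]. It has no nonzero fixed vector because it contains the reflections in the restricted roots, and these roots span the dual of $\mathfrak a$.

**(L3)** If a matrix Lie algebra $\mathfrak g$ is generated by finitely many matrices $H_p$, then every $e^{X'}$ with $X'\in\mathfrak g$ is a finite product of matrices $e^{sH_p}$, $s\in\mathbb R$. See [11, Lemma 6.2].
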